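# The Minimax Rate of HSIC Estimation under Unknown Translations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt independence criterion (HSIC) is a standard measure of dependence among $M\ge2$ random vectors, and its minimax rate from an i.i.d. sample is parametric. With translation-invariant kernels, HSIC does not depend on the location of the distribution. We ask whether it can still be estimated from $n$ batches of fixed size $r$, each moved by its own unknown vector. Over all Borel measures and for all continuous bounded characteristic kernels of this type, this is possible exactly when $r\ge M+1$, and the minimax rate is then $n^{-1/4}$. Under bounded support, batches of three suffice for every $M$, but the kernel decides the rate. The rate $n^{-1/2}$ holds for every support radius if and only if the kernel is an entire function. For Matérn kernels of smoothness $\nu$, the rate is $(\log n)^{-2\nu(r-1)}$ if $3\le r\le M$ and $n^{-1/4}(\log n)^{-\nu}$ if $r>M$.

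## 1 Introduction

A kernel embeds probability measures into a Hilbert space. The distance between the embeddings of a joint distribution and of the product of its marginals is HSIC (Gretton et al., 2005; Pfister et al., 2018). Kalinke and Szabó (2024) proved that its minimax rate is parametric for translation-invariant kernels on $\mathbb R^d$. Cribeiro-Ramallo et al. (2026) extended the lower bound to general spaces and kernels. For i.i.d. data, the rate therefore depends neither on the kernel nor on the fixed number of components.

Translation invariance does give HSIC an additional property. In the proof of Kalinke and Szabó, one adversarial distribution is shifted, and the shift cancels from the spectral formula. This suggests using HSIC when the location changes during data collection. Replicate measurements with batch effects and short panels with fixed effects are examples, both instances of the model of Neyman and Scott (1948). How large must the batches be, and which rate is then attainable?

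The closest earlier work concerns recovering the entire distribution up to translation. This is the classical problem of reconstructing the additive type (Kagan et al., 1973), with stability estimates by Kagan and Klebanov (1976) and Klebanov (1979). Triples determine compactly supported distributions, whereas no fixed batch size determines all distributions (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003). Al-Ghattas et al. (2025) and Little et al. (2026) give recovery guarantees in related signal models. To our knowledge, HSIC has not been studied in this setting.

Our **contributions** are the following.

- Over all distributions, we show that the critical batch size is $M+1$ and that the minimax rate from there on is $n^{-1/4}$.
- Under bounded support, we characterize the kernels that retain the parametric rate. For kernels with polynomial spectral tails, such as the Laplace and Matérn kernels, we find the exact rate for every batch size.
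- We separate three problems that share one rate for i.i.d. data. Independence testing needs batches of size $3$, HSIC estimation needs $M+1$, and no size suffices for the cross-covariance operator, even up to translation.

Section 2 fixes the notation, Section 3 states the results, and Section 4 proves them. Auxiliary and external results are in Appendices A and B.

## 2 Notations

We write $[M]=\{1,\dots,M\}$, $x_+=\max(x,0)$ and $\mathrm i=\sqrt{-1}$. The Euclidean norm is $\|\cdot\|$, and $\mathrm{TV}\in[0,1]$ is the total variation distance. The class of all Borel probability measures on $\mathbb R^d$ is $\mathcal P_\infty$, and $\mathcal P_R$ consists of those supported in $\{\|x\|\le R\}$. The characteristic function of $P$ is $\psi_P$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they and the constants in $O(\cdot)$ and $\asymp$ depend only on the kernels and on $d,M,r,R$.

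Let $\mathbb R^d=\times_{m=1}^M\mathbb R^{d_m}$ with $M\ge2$. For $\omega\in\mathbb R^d$ and $A\subseteq[M]$, the vector $\omega_A\in\mathbb R^d$ keeps the blocks of $\omega$ in $A$ and is zero elsewhere. We put $\omega_m=\omega_{\{m\}}$.

Throughout, $k=\otimes_m k_m$, where each $k_m$ is continuous, bounded, translation-invariant and characteristic, with $k_m(x,x)=1$. Its spectral measure is $\Lambda=\otimes_m\Lambda_m$, and each $\Lambda_m$ is a symmetric probability measure of full support (Theorem B.1). With $\mu_k(P)=\int k(\cdot,x)\,dP(x)\in\mathcal H_k$ and marginals $P_m$, the cross-covariance operator is $C_P=\mu_k(P)-\mu_k(\otimes_mP_m)$. HSIC is

$$H(P)=\|C_P\|_{\mathcal H_k}=\|G_P\|_{L^2(\Lambda)},\qquad G_P(\omega)=\Big|\psi_P(\omega)-\prod_m\psi_P(\omega_m)\Big|\le2.$$

Expanding the square gives

$$G_P^2(\omega)=|\psi_P(\omega)|^2+\prod_m|\psi_P(\omega_m)|^2-2\operatorname{Re}\Pi_P(\omega),\qquad \Pi_P(\omega)=\psi_P(-\omega)\prod_m\psi_P(\omega_m).\tag{1}$$

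Translating $P$ changes neither $G_P$ nor $\Pi_P$. Moreover,

$$|G_P-G_Q|(\omega)\le|\psi_P-\psi_Q|(\omega)+\sum_m|\psi_P-\psi_Q|(\omega_m)\le2(M+1)\,\mathrm{TV}(P,Q).\tag{2}$$

We call $k$ *entire* if $\int e^{a\|\omega\|}d\Lambda(\omega)<\infty$ for all $a>0$. Gaussian kernels are entire.

We say that $k$ has *polynomial tails* of orders $0<\nu_1\le\dots\le\nu_M$ if each $\Lambda_m$ has a Lebesgue density bounded below by $c(1+\|w\|)^{-C}$ and

$$\Lambda_m(\|w\|>T)\asymp T^{-2\nu_m}\qquad(T\ge1).$$

For a Matérn kernel, $\nu_m$ is the smoothness parameter. For the Laplace kernel, $\nu_m=1/2$.

## 3 Results

We observe

$$Y_{ij}=\theta_i+X_{ij},\qquad i\in[n],\ j\in[r],$$

where the $X_{ij}$ are i.i.d. from $P$ and the $\theta_i\in\mathbb R^d$ are unknown. The batch size $r$ is fixed and $n\to\infty$. The minimax risk is

$$\mathcal R_{n,r}(\mathcal P)=\inf_{\hat F_n}\ \sup_{P\in\mathcal P}\ \sup_{\theta_1,\dots,\theta_n}\mathbb E\big|\hat F_n-H(P)\big|.$$

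It is nonincreasing in $r$. Let $D_P$ be the law of the differences $(Y_{ij}-Y_{ir})_{j<r}$. Le Cam's method takes the following form (Lemma A.1):

$$\mathcal R_{n,r}(\mathcal P)\ge\tfrac12|H(P)-H(Q)|\,\big(1-\mathrm{TV}(D_P^n,D_Q^n)\big),\qquad P,Q\in\mathcal P.\tag{3}$$

The characteristic function of $D_P$ is

$$B_P(u_1,\dots,u_{r-1})=\psi_P(u_1)\cdots\psi_P(u_{r-1})\,\psi_P(-u_1-\dots-u_{r-1}).$$

The data thus reveal products of $r$ values of $\psi_P$ whose arguments sum to zero. Our upper bounds under bounded support rest on extending this information to arguments with a nonzero sum. Put $q=rd$ and

$$\|f\|_*=\sup_u\,(1+\|u\|)^{-q}\big(|f(u)|+\|\nabla f(u)\|\big).$$

**Lemma 1 (Stability).** *Let $r\ge3$, let $P,Q\in\mathcal P_1$ have mean zero, and set $\varepsilon=\|B_P-B_Q\|_*$. With constants depending only on $r$ and $d$, the following hold.*

*(i) $|\psi_P(\omega)-\psi_Q(\omega)|\le C\varepsilon e^{C\|\omega\|}$ for all $\omega\in\mathbb R^d$.*

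*(ii) If $W\ge1$, $\max_{j\le r}\|u_j\|\le W$ and $\|u_1+\dots+u_r\|\le L$, then*

$$\Big|\prod_{j=1}^r\psi_P(u_j)-\prod_{j=1}^r\psi_Q(u_j)\Big|\le Ce^{CL}(\varepsilon W^q)^c.$$

In (ii), the exponential factor involves only the sum of the frequencies. Our main results are the next two theorems.

**Theorem 1 (All distributions).** *For every kernel as in Section 2,*

$$\mathcal R_{n,r}(\mathcal P_\infty)\asymp\begin{cases}1,&r\le M,\\ n^{-1/4},&r\ge M+1.\end{cases}$$

**Theorem 2 (Bounded support).**

*(i) If $r\le2$, then $\mathcal R_{n,r}(\mathcal P_R)\asymp1$ for every $R\in(0,\infty)$.*

*(ii) Let $r\ge3$. If $k$ is entire, then $\mathcal R_{n,r}(\mathcal P_R)\asymp n^{-1/2}$ for every $R\in(0,\infty)$. Otherwise, for every $\eta>0$ there is a finite $R$ with $\limsup_n n^{1/4+\eta}\,\mathcal R_{n,r}(\mathcal P_R)=\infty$.*

*(iii) If $k$ has polynomial tails, then for every $R\in(0,\infty)$,*

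$$\mathcal R_{n,r}(\mathcal P_R)\asymp\begin{cases}(\log n)^{-\alpha_r},&3\le r\le M,\\ n^{-1/4}(\log n)^{-\nu_1},&r\ge M+1,\end{cases}\qquad \alpha_r=\nu_1+\nu_2+2(\nu_3+\dots+\nu_r).$$

The same constructions settle two related problems. Consider testing independence against $\{P\in\mathcal P_\infty:H(P)\ge s\}$. Let $s_{n,r}$ be the infimum of the $s$ for which some test has both error probabilities at most $1/5$, uniformly over distributions and shifts.

**Corollary 1 (Testing and the cross-covariance operator).**

*(i) For every $M$, one has $s_{n,r}\asymp1$ if $r\le2$ and $s_{n,r}\asymp n^{-1/4}$ if $r\ge3$.*

*(ii) Suppose that $k(x,0)\to0$ as $\|x\|\to\infty$. For every $r$, there are $P,Q\in\mathcal P_\infty$ with $D_P=D_Q$ and $\inf_\theta\|C_P-C_{Q*\delta_\theta}\|_{\mathcal H_k}>0$.*

**Remark 1.**

(a) **Choice of kernel.** With three components, bounded support and batches of three, the minimax rate is $n^{-1/2}$ for the Gaussian kernel and $(\log n)^{-2}$ for the Laplace kernel. A fourth observation per batch improves the latter to $n^{-1/4}(\log n)^{-1/2}$.

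(b) **The exponent $\alpha_r$.** Our adversarial pair hides a sign at frequencies where $r$ blocks are of order $\log n$. This changes $H^2$ by order $(\log n)^{-2(\nu_1+\dots+\nu_r)}$. Hiding the sign also creates pairwise dependence, which makes $H$ of order $(\log n)^{-\nu_1-\nu_2}$. The rate is the ratio of these quantities.

(c) **Relation to Kalinke and Szabó (2024).** Their adversarial pair is Gaussian. For Gaussian $P$, the vectors $(Y_{i1}-Y_{i2})/\sqrt2$ are i.i.d. from a translate of $P$, so pairs already give the parametric rate. The effects above require other distributions. Their lower bound also comes from the difficulty of testing independence, which by Corollary 1 cannot yield Theorem 1 for $3\le r\le M$.

(d) **Relation to reconstruction of the distribution.** The proof of Lemma 1(i) combines an identity in the style of Kotlarski (1967) with frequency marching, a standard method of bispectrum inversion. That part alone gives only the rate $(\log n)^{-\nu_1}$ in Theorem 2(iii). The sharp rates use frequencies beyond the range in which it reconstructs $\psi_P$.

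(e) **Other borrowed ideas.** Modulated band-limited densities are the classical counterexamples for higher-order correlations (Yellott and Iverson, 1992; Jaming and Kolountzakis, 2003). The pair $U\pm U'$ used for $r=2$ is the usual homometric construction (Rosenblatt and Seymour, 1982). A divergence that is quartic in the signal strength is familiar from multi-reference alignment (Bandeira et al., 2020). The estimator in Theorem 1 is of linear-time or block type (Gretton et al., 2012; Zhang et al., 2018). Neumann (2007) fitted characteristic functions of panel data by minimum distance.

(f) **Scope.** We do not track how the constants depend on $d$, $M$ or $r$. The minimum-distance estimator in Theorem 2 is not claimed to be computationally efficient.

## 4 Proofs

We prove the statements in the order in which they appear.

### 4.1 Proof of Lemma 1

Write $\psi=\psi_P$ and $\varphi=\psi_Q$. For real $u,v$, the function $z\mapsto\psi(u+zv)$ is entire and bounded by $e^{\|v\||\operatorname{Im}z|}$, and likewise for $\varphi$. Lemma A.2 therefore applies to these functions. Let $K$ be its constant.

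**Part (i).** Set $b_P(u,v)=B_P(u,v,0,\dots,0)=\psi(u)\psi(v)\psi(-u-v)$. On the unit ball, $\operatorname{Re}\psi\ge\cos1>1/2$. Since $\nabla\psi(0)=0$, we have there

$$\nabla\log\psi(u)=-\frac{\nabla_vb_P(-u,0)}{b_P(-u,0)}.$$

The numerator has norm at most $1$, and the denominator is at least $1/4$. The same holds for $\varphi$. Integrating along rays gives $E(1)\le C\varepsilon$, where $E(T)=\sup_{\|\omega\|\le T}|\psi-\varphi|(\omega)$.

Now let $T\ge1$ and $\|\omega\|\le T$. Lemma A.2 gives

$$\int_0^1-\log|\psi(-t\omega)\,\psi(-(1-t)\omega)|\,dt\le2KT.$$

The integrand is nonnegative. Hence, for some $t\in[1/3,2/3]$, the vectors $u=-t\omega$ and $v=-(1-t)\omega$ satisfy $|\psi(u)\psi(v)|\ge e^{-6KT}$. The identity

$$(\psi-\varphi)(\omega)\,\psi(u)\psi(v)=(b_P-b_Q)(u,v)+\varphi(\omega)\big[\varphi(u)\varphi(v)-\psi(u)\psi(v)\big]$$

then yields $E(T)\le e^{6KT}[(1+T)^q\varepsilon+2E(2T/3)]$. Consequently,

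$$\varepsilon+E(T)\le e^{CT}\big(\varepsilon+E(2T/3)\big).$$

Iterate until the argument is at most $1$. The exponents sum to at most $3CT$, which proves (i).

**Part (ii).** We may assume that $\delta:=\varepsilon W^q\le1$. Write $x\approx y$ if $|x-y|\le Ce^{CL}\delta^c$. Call a tuple $(v_j)$ *matched* if $\prod_j\psi(v_j)\approx\prod_j\varphi(v_j)$. Three facts are immediate.

- A concatenation of boundedly many matched tuples is matched.
- A tuple of at most $r$ vectors with zero sum and norms at most $W+L$ is matched, by the definition of $\|\cdot\|_*$.
- A single vector of norm at most $L$ is matched, by (i).

*Pairs.* Let $\|u\|\le W$ and $\|\xi\|\le L$. We show that $(u,\xi-u)$ is matched. Put

$$h(t)=\tfrac12\big[\psi(u)\psi(t\xi-u)-\varphi(u)\varphi(t\xi-u)\big].$$

Both $(u,t\xi-u,-t\xi)$ and $(-t\xi)$ are matched, so $h(t)\psi(-t\xi)\approx0$ uniformly on $[0,1]$. If $h(1)\ne0$, apply Lemma A.2 to $h$ at $1$ and to $t\mapsto\psi(-t\xi)$ at $0$. Adding the two bounds gives a $t\in[0,1]$ with

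$$|h(t)\psi(-t\xi)|\ge e^{-2KL}|h(1)|^K.$$

Thus $h(1)\approx0$.

*General tuples.* Let $\Delta$ be the left side of (ii), and assume $\Delta>0$. Exchanging $P$ and $Q$ if necessary, we have $|\psi(u_1)\psi(u_2)|\ge\Delta/2$. For $t\in[0,1]$, put

$$\xi=\sum_ju_j,\qquad v_1=u_1-t\xi,\qquad v_2=u_2-(1-t)\xi.$$

The tuples $(v_1,v_2,u_3,\dots,u_r)$, $(u_1,-v_1)$ and $(u_2,-v_2)$ are matched. Their concatenation is a rearrangement of $(u_1,\dots,u_r,v_1,-v_1,v_2,-v_2)$. Since $(v_1,-v_1)$ and $(v_2,-v_2)$ are also matched,

$$\Delta\,|\psi(v_1)\psi(v_2)|^2\approx0\quad\text{uniformly in }t.$$

Apply Lemma A.2 to $\psi(v_1)$ at $t=0$ and to $\psi(v_2)$ at $t=1$. For some $t$, this gives $|\psi(v_1)\psi(v_2)|\ge e^{-2KL}(\Delta/2)^K$. Hence $\Delta^{2K+1}\approx0$, and so $\Delta\approx0$. ∎

### 4.2 Proof of Theorem 1

**Upper bound.** For $r\le M$, use $H\le2$. Let $r\ge M+1$. In (1), replace $|\psi_P(\omega)|^2$, $|\psi_P(\omega_m)|^2$ and $\operatorname{Re}\Pi_P(\omega)$ by the averages over $i\in[n]$ of

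$$\cos\langle\omega,Y_{i1}-Y_{i2}\rangle,\qquad\cos\langle\omega_m,Y_{i1}-Y_{i2}\rangle,\qquad\cos\sum_{m}\langle\omega_m,Y_{im}-Y_{i,M+1}\rangle,$$

respectively. Call the result $\hat V_n(\omega)$. Each average is unbiased and has independent terms in $[-1,1]$, so

$$\mathbb E|\hat V_n(\omega)-G_P^2(\omega)|\le(M+3)\,n^{-1/2}.\tag{4}$$

Since $|\sqrt{x_+}-\sqrt y|\le\sqrt{|x-y|}$ for $y\ge0$, the estimator $(\int\hat V_n\,d\Lambda)_+^{1/2}$ has risk at most $\sqrt{M+3}\,n^{-1/4}$.

**Setup for the lower bounds.** Put $\beta=1/(8r)$. Let $g$ be the Fejér density on $\mathbb R$ with characteristic function $\hat g(t)=(1-|t|/\beta)_+$. Define a probability density and two associated quantities by

$$g_\sigma(z)\propto g(z)e^{-z^2/(2\sigma^2)},\qquad\gamma=\hat g_\sigma\mathbf 1_{[-2\beta,2\beta]},\qquad\zeta=e^{-\beta^2\sigma^2/2}.$$

Their properties are listed in Lemma A.3. Theorem 1 needs only $\sigma=\infty$, where $g_\sigma=g$ and $\zeta=0$. We allow all sufficiently large $\sigma$ for use in Section 4.3.

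Given unit vectors $e_m\in\mathbb R^{d_m}$ and scales $t_m>0$, we embed a random vector $Z\in\mathbb R^s$, $s\le M$, as

$$X=(Z_1e_1/t_1,\dots,Z_se_s/t_s,0,\dots,0).\tag{5}$$

Let $\lambda_m$ be the law of $\langle w,e_m\rangle/t_m$ for $w\sim\Lambda_m$. The HSIC of $X$ is the $L^2(\otimes_{m\le s}\lambda_m)$ norm of $G_Z$, which is defined as $G_P$ with scalar blocks. Set

$$p_m=\lambda_m\big([1-\beta/2,1+\beta/2]\big)>0.$$

**First adversarial pair.** Let $Z_1\sim g_\sigma$, and let $Z_2$ be a sign with

$$\Pr(Z_2=b\mid Z_1)=\tfrac12(1+\rho b\cos Z_1),\qquad b=\pm1.$$

Call the embedded law $P_\rho$. Then $H(P_0)=0$.

The differences in a batch are a function of the differences $x$ of the first coordinates and of the signs $b_1,\dots,b_r$. By Lemma A.3(iii), the joint density of $(x,b)$ is within $O(\zeta)$ in $L^1$ of $2^{-r}F(x)\Phi(x,b)$, where $x_r=0$ and

$$\Phi(x,b)=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^r\big(1+\rho b_j\cos(x_j+y)\big)\,dy.$$

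This approximation is a probability density, because $\Phi\ge0$ and its average over $b$ is $1$. The term linear in $\rho$ integrates to zero, so $|\Phi-1|\le2^r\rho^2$. The $\chi^2$ divergence from $2^{-r}F$, the exact density at $\rho=0$, is therefore at most $4^r\rho^4$. With $\rho=2^{-r/2}(2n)^{-1/4}$, Theorem B.4 gives

$$\mathrm{TV}(D_{P_\rho}^n,D_{P_0}^n)\le\tfrac12+O(n\zeta).\tag{6}$$

A direct calculation shows that

$$G_Z(w)=\rho\,|\sin w_2|\,\Big|\tfrac12\hat g_\sigma(w_1-1)+\tfrac12\hat g_\sigma(w_1+1)-\hat g_\sigma(1)\hat g_\sigma(w_1)\Big|.$$

For $|w_1-1|\le\beta/2$, the last factor is at least $1/8-O(\zeta)$. Since $\lambda_2$ has full support,

$$H(P_\rho)\ge c\,n^{-1/4}\sqrt{p_1},\tag{7}$$

where $c$ may depend on $(e_2,t_2)$ but not on $(e_1,t_1)$.

**Second adversarial pair.** Let $2\le r\le M$ and $a=1/(2r+2)$. Let $Z\in\mathbb R^r$ have density proportional to $g_\sigma^{\otimes r}h_\pm$, where

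$$h_\pm(z)=1+2a\sum_{m=1}^r\cos z_m\pm2a\cos(z_1+\dots+z_r)\ge0.$$

The normalizing constants are $1+O(\zeta)$. Call the embedded laws $P_\pm$.

Expand $\prod_{j=1}^rh_\pm(x_j+y)$ into exponentials and consider a term that is constant in $y$. Let $N$ be the number of its factors with frequency $\mathbf 1=(1,\dots,1)$, minus the number with frequency $-\mathbf 1$. Cancelling $N\mathbf 1$ takes at least $|N|$ further factors for each of the $r$ coordinates. Thus $(r+1)|N|\le r$, and $N=0$. The sign $\pm$ therefore occurs an even number of times in the term. By Lemma A.3(iii),

$$\mathrm{TV}(D_{P_+}^n,D_{P_-}^n)=O(n\zeta).\tag{8}$$

For either sign, the marginal characteristic functions of $Z$ are

$$\gamma(w_m)+a\gamma(w_m-1)+a\gamma(w_m+1)+O(\zeta).$$

The joint characteristic function minus their product is consequently

$$\sum_{\ell\in\{-1,0,1\}^r}c_\ell^\pm\prod_{m=1}^r\gamma(w_m-\ell_m)+O(\zeta),\qquad
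c_\ell^\pm=\begin{cases}0,&\|\ell\|_1\le1,\\ \pm a-a^r,&\ell\in\{\mathbf 1,-\mathbf 1\},\\ -a^{\|\ell\|_1},&\text{otherwise.}\end{cases}$$

The summands have disjoint supports. With $I_m(l)=\int\gamma^2(w-l)\,d\lambda_m(w)$, we obtain

$$H^2(P_\pm)=\sum_\ell(c_\ell^\pm)^2\prod_{m=1}^rI_m(\ell_m)+O(\zeta).\tag{9}$$

By symmetry, $I_m(-1)=I_m(1)\ge p_m/16$. Hence

$$H^2(P_-)-H^2(P_+)=8a^{r+1}\prod_{m=1}^rI_m(1)+O(\zeta)\ge c\prod_{m=1}^rp_m-O(\zeta).\tag{10}$$

The constants in (8)–(10) do not depend on the directions or scales.

**Conclusion.** Take $\sigma=\infty$ and $t_m=1$. Inequality (3) with (6) and (7) gives the lower bound $cn^{-1/4}$ for every $r$. With (8) and (10), it gives a constant lower bound for $2\le r\le M$. Monotonicity covers $r=1$. ∎

### 4.3 Proof of Theorem 2

We treat part (i), then the remaining lower bounds, and finally the upper bounds.

**Part (i).** It suffices to consider $r=2$. Let $\xi\sim\mathrm{Bernoulli}(1/3)$, let $U=\frac R4(\xi e_1,\xi e_2,0,\dots,0)$, and let $U'$ be an independent copy. The laws $P$ of $U+U'$ and $Q$ of $U-U'$ lie in $\mathcal P_R$. They satisfy $|\psi_P|=|\psi_Q|$, so $D_P=D_Q$.

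Let $\phi$ be the characteristic function of $U$, and put $\phi_0(\omega)=\prod_m\phi(\omega_m)$. Then

$$G_P^2-G_Q^2=|\phi^2-\phi_0^2|^2-\big(|\phi|^2-|\phi_0|^2\big)^2=4\big(\operatorname{Im}\phi\overline{\phi_0}\big)^2.$$

At $\omega=\frac{2\pi}R(e_1,e_2,0,\dots,0)$, we have $\phi\overline{\phi_0}=(3-4\mathrm i)/27$. Continuity and the full support of $\Lambda$ give $H(P)>H(Q)$. Now apply (3).

**Parametric lower bound.** Embed two signs with joint probabilities $(1+\rho b_1b_2)/4$ by (5), using $t_1=t_2=\sqrt M/R$. Here $G_Z(w)=\rho|\sin w_1\sin w_2|$, so HSIC equals $c\rho$. The $\chi^2$ divergence of one observation from the case $\rho=0$ is $\rho^2$. Taking $\rho=(2nr)^{-1/2}$ in Theorem B.4 and (3) gives $\mathcal R_{n,r}(\mathcal P_R)\ge cn^{-1/2}$.

**Moving the adversarial pairs into $\mathcal P_R$.** Take $\sigma^2=4\beta^{-2}\log n$, so that $\zeta=n^{-2}$. In both pairs of Section 4.2, replace $Z$ by $0$ when $\|Z\|_\infty>\sigma^2$. By Lemma A.3(ii) and (2), this changes HSIC by $O(n^{-2})$, and it changes $D_P^n$ by $O(n^{-1})$ in total variation.

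Give the sign coordinate of the first pair the scale $t_2=\sqrt M/R$. The embedded laws then belong to $\mathcal P_R$ if all other scales are at least

$$T_n=K_1R^{-1}\log n,\qquad K_1=4\sqrt M\beta^{-2}.$$

Fix $K_2>1$. By compactness and scaling, the shell $\{T<\|w\|\le K_2T\}\subset\mathbb R^{d_m}$ is covered by finitely many slabs $\{|\langle w,e\rangle/t-1|\le\beta/2\}$ with $\|e\|=1$ and $t\in[T,K_2T]$. Their number does not depend on $T$. We can therefore choose $(e_m,t_m)$ with

$$T\le t_m\le K_2T,\qquad p_m\ge c\,\Lambda_m(T<\|w\|\le K_2T).\tag{11}$$

**Lower bound (ii): kernels that are not entire.** Some $\Lambda_m$, say $\Lambda_1$, lacks an exponential moment. Summing over dyadic shells shows that, for some $a>0$ and arbitrarily large $T$,

$$\Lambda_1(T<\|w\|\le2T)\ge e^{-aT}.$$

For each such $T$, take $n=\lfloor e^{RT/K_1}\rfloor$, so that $T\ge T_n$. Along these $n$, the bounds (3), (6), (7) and (11) give

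$$\mathcal R_{n,r}(\mathcal P_R)\ge c\,n^{-1/4-aK_1/(2R)}-Cn^{-2}.$$

It remains to choose $R$ with $aK_1/(2R)<\min(\eta,1)$.

**Lower bounds (iii).** Use (11) with $T=T_n$ and a sufficiently large $K_2$. Then $p_m\ge cT^{-2\nu_m}$, and the first pair gives the lower bound $cn^{-1/4}(\log n)^{-\nu_1}$.

For the second pair, $I_m(0)\le1$ and $I_m(\pm1)\le\Lambda_m(\|w\|>T/2)\le CT^{-2\nu_m}$. Every nonzero term in (9) has at least two nonzero entries of $\ell$. Thus $H(P_\pm)\le CT^{-\nu_1-\nu_2}$. Dividing (10) by $H(P_-)+H(P_+)$ gives

$$H(P_-)-H(P_+)\ge cT^{-2(\nu_1+\dots+\nu_r)+\nu_1+\nu_2}=cT^{-\alpha_r}.$$

Together with (8) and (3), this proves the lower bound for $3\le r\le M$.

**The minimum-distance estimator.** Rescale the data and the kernel so that $R=1/2$. This preserves both kernel conditions, and centered versions of laws in $\mathcal P_{1/2}$ lie in $\mathcal P_1$.

Let $\hat B_n$ be the empirical characteristic function of the $n$ vectors of differences. These vectors are bounded. Hence each fixed partial derivative of $\hat B_n-B_P$ has second moment $O(1/n)$, uniformly in its argument. Applying Theorem B.3 on each lattice cube gives

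$$\mathbb E\|\hat B_n-B_P\|_*^2\le\frac Cn\sum_{z\in\mathbb Z^{(r-1)d}}(1+\|z\|)^{-2q}\le\frac Cn.$$

The map $P\mapsto B_P$ is Lipschitz from the 1-Wasserstein metric on $\mathcal P_{1/2}$ to $\|\cdot\|_*$. Fix a Wasserstein-dense sequence in $\mathcal P_{1/2}$. Let $Q$ be its first element that minimizes $\|B_Q-\hat B_n\|_*$ up to $1/n$. Then $Q$ is a measurable function of the data, and

$$\mathbb E\varepsilon^2\le C/n,\qquad\varepsilon=\|B_Q-B_P\|_*.\tag{12}$$

We now center $P$ and $Q$, which leaves $B$, $G$ and $\Pi$ unchanged. Lemma 1(i) and (2) yield

$$|G_P-G_Q|(\omega)\le C\varepsilon e^{C\|\omega\|}.\tag{13}$$

**Upper bound (ii).** For an entire kernel, (12) and (13) give $\mathbb E|H(Q)-H(P)|\le Cn^{-1/2}$.

**Upper bound (iii) for $r\ge M+1$.** Let $T=c_0\log n$ and $\Omega=\{\|\omega\|>T\}$. Use

$$\hat F_n=\Big[\int_{\Omega^c}G_Q^2\,d\Lambda+\Big(\int_\Omega\hat V_n\,d\Lambda\Big)_+\Big]^{1/2}.$$

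By (4), (13) and the triangle inequality, its risk is at most

$$Cn^{-1/2}e^{CT}+Cn^{-1/4}\Lambda(\Omega)^{1/2}.$$

Since $\Lambda(\Omega)\le CT^{-2\nu_1}$, a sufficiently small $c_0$ gives the claim.

**Upper bound (iii) for $3\le r\le M$.** We use $\hat F_n=H(Q)$. By (12), the event $\varepsilon>n^{-1/4}$ contributes $O(n^{-1/2})$ to the risk, so we work on its complement. Put

$$W=n^{1/(8q)},\qquad T=c_0\log n,\qquad L=\sqrt M\,T,\qquad\delta=n^{-c_1}.$$

For sufficiently small $c_0,c_1>0$ and large $n$, the bound in Lemma 1(ii) is at most $\delta^{2M}$. Padding with zeros extends it to tuples shorter than $r$.

Fix $\|\omega\|\le W$, write $\psi=\psi_P$, and let

$$S=\{m:\|\omega_m\|>T\}=\{m_1<\dots<m_s\}.$$

The first two terms of (1), as well as $|\Pi_P|^2$, are products over zero-sum pairs. Each therefore differs from its counterpart for $Q$ by at most $C\delta^{2M}$. In particular,

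$$|\Pi_Q(\omega)|\le|\Pi_P(\omega)|+C\delta.\tag{14}$$

It remains to compare $\Pi_P(\omega)$ and $\Pi_Q(\omega)$.

*Case $s<r$.* Split the arguments of $\Pi_P$ into $(-\omega,\omega_{m_1},\dots,\omega_{m_s})$ and the single vectors $\omega_m$, $m\notin S$. Each tuple has length at most $r$ and a sum of norm at most $L$. Thus $|\Pi_P-\Pi_Q|\le C\delta$.

*Case $s\ge r$.* Put $A_j=\{m_1,\dots,m_j\}$ and $J=s-r+2$. Rearranging factors gives

$$\begin{aligned}\Pi_P(\omega)\prod_{j=2}^J|\psi(\omega_{A_j})|^2={}&\Big[\psi(-\omega)\psi(\omega_{A_J})\prod_{l=J+1}^s\psi(\omega_{m_l})\Big]\\&\times\prod_{j=2}^J\Big[\psi(\omega_{A_{j-1}})\psi(\omega_{m_j})\psi(-\omega_{A_j})\Big]\prod_{m\notin S}\psi(\omega_m).\end{aligned}$$

The first bracket has exactly $r$ arguments, whose sum $-\omega_{S^c}$ has norm at most $L$. The other brackets are zero-sum triples. Comparing with the same identity for $Q$ yields

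$$|\Pi_P-\Pi_Q|(\omega)\prod_{j=2}^J|\psi(\omega_{A_j})|^2\le C\delta^{2M}.$$

If $|\psi(\omega_{A_j})|\ge\delta$ for all $2\le j\le J$, then $|\Pi_P-\Pi_Q|\le C\delta$. Otherwise, for some such $j$,

$$|\Pi_P(\omega)|\le\prod_{m\in A_j}|\psi(\omega_m)|\le G_P(\omega_{A_j})+\delta,$$

and (14) bounds $|\Pi_Q|$ as well.

In all cases, with an empty sum if $s<r$, we have

$$|G_P^2-G_Q^2|(\omega)\le C\delta+4\sum_{j=2}^{s-r+2}G_P(\omega_{A_j}).\tag{15}$$

Integrate $G_P(\omega_{A_j})$ over the frequencies with a given set $S$. By the product form of $\Lambda$, the Cauchy–Schwarz inequality in the blocks $A_j$, and Lemma A.4, the integral is at most

$$C\,H(P)\prod_{l\le j}T^{-\nu_{m_l}}\prod_{l=j+1}^sT^{-2\nu_{m_l}}\le C\,H(P)\,T^{-\alpha_r}.$$

The last step uses $j\ge2$, $s-j\ge r-2$ and $m_l\ge l$. Also, $\Lambda(\|\omega\|>W)\le Cn^{-c}$. Summing over $S$ and $j$ in (15), we obtain

$$|H^2(P)-H^2(Q)|\le Cn^{-c}+CT^{-\alpha_r}H(P).$$

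For nonnegative numbers, $|x^2-y^2|\le a+bx$ implies $|x-y|\le\sqrt a+b$. Hence $|H(P)-H(Q)|\le C(\log n)^{-\alpha_r}$. ∎

### 4.4 Proof of Corollary 1

**Part (i).** We use the sequential reduction of joint independence to two-component problems (see Pfister et al., 2018). Let $H_j$ be the two-component HSIC between the first $j-1$ blocks and block $j$. Telescoping gives

$$G_P(\omega)\le\sum_{j=2}^M\big|\psi_P(\omega_{[j]})-\psi_P(\omega_{[j-1]})\psi_P(\omega_j)\big|.$$

Thus $\sum_jH_j\ge H(P)$, and the sum vanishes under independence. For $r\ge3$, Theorem 1 estimates the sum with risk $O(n^{-1/4})$. Thresholding and Markov's inequality give $s_{n,r}\le Cn^{-1/4}$. The reverse bound follows from Lemma A.1, (6) and (7) with $\sigma=\infty$.

For $r\le2$, embed the densities

$$g(z_1)g(z_2)\big(1+\tfrac13\cos z_1+\tfrac13\cos z_2\pm\tfrac19\cos z_1\cos z_2\big).$$

The first is a product and the second is not. Their characteristic functions are sums of disjointly supported terms that agree up to signs. They therefore have equal moduli, and the laws of the differences coincide. Lemma A.1 gives $s_{n,r}\ge c$, while $s_{n,r}\le2$ is trivial.

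**Part (ii).** In the first pair of Section 4.2, take $\sigma=\infty$ and replace $\rho\cos z$ by $f_\pm(z)=(\cos z\pm\cos2rz)/2$. Call the resulting laws $P$ and $Q$. A zero sum of at most $r$ numbers from $\{\pm1,\pm2r\}$ uses $2r$ and $-2r$ equally often. Lemma A.3(iii) therefore gives $D_P=D_Q$.

In the coordinates of $Z$, the Fourier transforms of $P-\otimes_mP_m$ and $Q-\otimes_mQ_m$ are $\mathrm i\sin(w_2)\widehat{gf_\pm}(w_1)$. They agree and are nonzero near $(1,\pi/2)$, so only the translation $\theta=0$ could make them equal. But they differ near $(2r,\pi/2)$.

The continuous function $\theta\mapsto\|C_P-C_{Q*\delta_\theta}\|^2_{\mathcal H_k}$ is therefore positive. By dominated convergence, it tends to $H^2(P)+H^2(Q)>0$ as $\|\theta\|\to\infty$. Its infimum is thus positive. ∎

## A Auxiliary Results

**Lemma A.1 (Reduction to differences).** *Inequality (3) holds. Moreover, for any test of $P$ against $Q$, the two error probabilities, each maximized over the shifts, sum to at least $1-\mathrm{TV}(D_P^n,D_Q^n)$.*

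*Proof.* Draw the shifts independently from $\mathcal N(0,\tau^2I_d)$. Batch $i$ is equivalent to its differences together with $\theta_i+X_{ir}$. Replacing the latter by $\theta_i$ in all batches changes the joint law in total variation by at most

$$n\,\mathbb E\,\mathrm{TV}\big(\mathcal N(X_{1r},\tau^2I_d),\mathcal N(0,\tau^2I_d)\big).$$

This tends to $0$ as $\tau\to\infty$, by dominated convergence. The total variation distance $v_\tau$ between the two laws of the data thus tends to $\mathrm{TV}(D_P^n,D_Q^n)$. Integrating against the minimum of these two laws shows that the two testing errors sum to at least $1-v_\tau$. Likewise, the two estimation risks sum to at least $|H(P)-H(Q)|(1-v_\tau)$. ∎

The next lemma is a standard consequence of the Poisson–Jensen formula.

**Lemma A.2 (Logarithmic integral).** *There is a universal $K\ge1$ with the following property. If $f$ is entire, $|f(z)|\le e^{a|\operatorname{Im}z|}$ for some $a\ge0$, $t_0\in[0,1]$ and $f(t_0)\ne0$, then*

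$$\int_0^1-\log|f(t)|\,dt\le K\big(a-\log|f(t_0)|\big).$$

*Proof.* The function $F(z)=e^{-2a}f(t_0+z)$ is bounded by $1$ on $|z|\le2$. Write $-\log|F|=U+\sum_j\Gamma(\cdot,z_j)$ as in Theorem B.2, and let $t\in[-1,1]$.

Harnack's inequality gives $U(t)\le3U(0)$. If $|z_j|\ge3/2$, it also gives $\Gamma(t,z_j)\le5\Gamma(0,z_j)$. If $|z_j|<3/2$, then $\Gamma(0,z_j)\ge\log(4/3)$, while $\Gamma(t,z_j)\le\log(3/|t-z_j|)$ has a uniformly bounded integral over $[-1,1]$. Summing these bounds yields

$$\int_{-1}^1-\log|F(t)|\,dt\le-C\log|F(0)|$$

with a universal $C$. The claim follows from $0\le-\log|f(t_0+t)|\le-\log|F(t)|$. ∎

**Lemma A.3 (Properties of $g_\sigma$).** *For all sufficiently large $\sigma\le\infty$, the following hold.*

*(i) The function $\gamma$ is even, $0\le\gamma\le1$, $\gamma(0)=1$, and $\gamma\ge1/4$ on $[-\beta/2,\beta/2]$. Also, $\|\hat g_\sigma-\gamma\|_\infty=O(\zeta)$.*

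*(ii) $\int_{|z|>\sigma^2}g_\sigma(z)\,dz=O(\zeta)$.*

*(iii) Let $F$ be the density of the differences $x=(x_1,\dots,x_{r-1})$ of $r$ i.i.d. draws from $g_\sigma^{\otimes s}$, and put $x_r=0$. For trigonometric polynomials $h_1,\dots,h_r$ with frequencies in $\mathbb Z^s$,*

$$\int_{\mathbb R^s}\prod_{j=1}^r(g_\sigma^{\otimes s}h_j)(x_j+y)\,dy=\frac{F(x)}{(2\pi)^s}\int_{[0,2\pi]^s}\prod_{j=1}^rh_j(x_j+y)\,dy+O(\zeta)$$

*in $L^1(dx)$. The constant depends only on $r$ and on a bound for the sums of the moduli of the Fourier coefficients.*

*Proof.* The normalizing constant of $g_\sigma$ tends to $1$, and $g_\sigma\to g$ in $L^1$. Thus $\hat g_\sigma\to\hat g$ uniformly. Up to normalization, $\hat g_\sigma$ is the convolution of $\hat g$ with $\mathcal N(0,\sigma^{-2})$. A Gaussian tail bound now gives (i). For (ii), note that $e^{-z^2/(2\sigma^2)}\le e^{-\sigma^2/2}$ when $|z|>\sigma^2$.

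For (iii), expand the $h_j$ and factorize over the $s$ coordinates. It suffices to show that

$$F_\ell(x)=\int_{\mathbb R}e^{\mathrm i\ell y}\prod_{j=1}^rg_\sigma(x_j+y)\,dy,\qquad x\in\mathbb R^{r-1},$$

has $L^1$ norm $O(\zeta)$ for integers $\ell\ne0$, since $F_0$ is a probability density. We can write

$$\prod_jg(x_j+y)=\int e^{\mathrm ity}\varrho_x(t)\,dt,$$

where $\varrho_x$ is supported in $[-r\beta,r\beta]=[-1/8,1/8]$ and $\|\varrho_x\|_1\le g(0)^r\le1$. For $\sigma=\infty$, this gives $F_\ell=0$.

For finite $\sigma$, write $\sum_j(x_j+y)^2=v(x)+r(y+\bar x)^2$. The form $v(x)=\sum_j(x_j-\bar x)^2$ is positive definite on $\mathbb R^{r-1}$. Gaussian integration in $y$, with $|\ell+t|\ge7/8$, gives

$$|F_\ell(x)|\le C\sigma\,e^{-v(x)/(2\sigma^2)}e^{-\sigma^2/(4r)}.$$

Hence $\|F_\ell\|_1\le C\sigma^re^{-\sigma^2/(4r)}=O(\zeta)$. ∎

**Lemma A.4 (HSIC of a subvector).** *If $k$ has polynomial tails, $P\in\mathcal P_R$ with $R<\infty$, and $A\subseteq[M]$, then $\int G_P^2(\omega_A)\,d\Lambda(\omega)\le CH^2(P)$.*

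*Proof.* We may assume $A\ne[M]$. Split frequencies as $(u,v)$ according to $A$ and $A^c$, and let $\lambda(v)$ be the density of $\otimes_{m\notin A}\Lambda_m$. Choose a smooth compactly supported function of the blocks in $A^c$ that equals $1$ on the product of their balls of radius $R$. Write it as $\int e^{\mathrm i\langle x,v\rangle}\chi(v)\,dv$, where $\chi$ is a Schwartz function.

Multiplication by this cutoff leaves $\Delta=P-\otimes_mP_m$ unchanged. Its Fourier transform therefore satisfies $\hat\Delta(u,0)=\int\hat\Delta(u,v)\chi(v)\,dv$. By Cauchy–Schwarz,

$$|\hat\Delta(u,0)|^2\le\int\frac{|\chi(v)|^2}{\lambda(v)}\,dv\int|\hat\Delta(u,v)|^2\lambda(v)\,dv.$$

The first integral is finite by the polynomial lower bound on $\lambda$. Integrate in $u$ against $\otimes_{m\in A}\Lambda_m$. ∎

## B External Theorems

**Theorem B.1 (Bochner's theorem; Sriperumbudur et al., 2010, Corollary 4 and Theorem 9).** *A continuous real translation-invariant kernel with $k(x,x)=1$ has the form $k(x,y)=\int e^{-\mathrm i\langle x-y,\omega\rangle}d\Lambda(\omega)$ for a symmetric probability measure $\Lambda$. It satisfies $\|\mu_k(P)-\mu_k(Q)\|_{\mathcal H_k}=\|\psi_P-\psi_Q\|_{L^2(\Lambda)}$. It is characteristic if and only if $\Lambda$ has full support.*

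**Theorem B.2 (Poisson–Jensen and Harnack; Ahlfors, 1979).** *Let $F\not\equiv0$ be entire with $|F|\le1$ on $|z|\le2$. Let $z_j$ be its zeros in $|z|<2$, with multiplicity. On this open disc,*

$$-\log|F(z)|=U(z)+\sum_j\Gamma(z,z_j),\qquad\Gamma(z,w)=\log\frac{|4-\bar wz|}{2|z-w|}\ge0,$$

*where $U$ is nonnegative and harmonic. Every nonnegative harmonic function $V$ on $|z|<\rho$ satisfies $V(z)\le\frac{\rho+|z|}{\rho-|z|}V(0)$.*

**Theorem B.3 (Sobolev embedding; Adams and Fournier, 2003).** *Let $I$ be a unit cube in $\mathbb R^p$, and let $s>p/2+1$ be an integer. Every smooth $f$ satisfies*

$$\sup_I\big(|f|+\|\nabla f\|\big)^2\le C_{p,s}\sum_{|\alpha|\le s}\int_I|\partial^\alpha f|^2.$$

**Theorem B.4 (Pinsker's inequality; Tsybakov, 2009, Section 2.4).** *For probability measures $P,Q$ and every $n$,*

$$\mathrm{TV}(P^n,Q^n)^2\le\tfrac n2\,\mathrm{KL}(P\|Q)\le\tfrac n2\,\chi^2(P\|Q).$$
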